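# A Complete Polynomial-Time Test for Identifying Fixed-Size Counterfactual Distributions Under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity assumptions can identify counterfactual quantities that a causal diagram alone leaves undetermined. The algorithm M-ID of Maiti, Plecko, and Bareinboim uses such assumptions and is sound, but it can fail on identifiable queries and can generate exponentially many terms. We give a test that is sound, complete, and polynomial-time for the joint distribution of any fixed collection of potential responses. The diagram, its edge signs, and the finite ranges of its variables are arbitrary. The data are observations together with any union-closed family of experiments. The test also covers individual probabilities and conditional expectations in a class that contains probabilities of causation and local treatment effects. The main step shows that non-identifiability has a witness using only a bounded number of edges across each topological cut. If the number of intervened variables may grow, the problem is coNP-hard already for two binary potential responses.

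## 1 Introduction

Questions of attribution and individual benefit compare several outcomes of the same unit. They belong to the third layer of Pearl's hierarchy, whereas data usually come from the first two (Pearl 2000). For unrestricted mechanisms, general algorithms connect these layers (Tian and Pearl 2002; Shpitser and Pearl 2007; Correa, Lee, and Bareinboim 2021).

Monotonicity makes further quantities identifiable, including the local average treatment effect, or LATE (Imbens and Angrist 1994), and the probabilities of causation (Tian and Pearl 2000). Maiti, Plecko, and Bareinboim (2025) treat these results together through diagrams with signed edges. Their main theorem states that their algorithm M-ID is sound. M-ID expands a query into counterfactual factors and reduces each factor separately. The expansion can be exponential in the size of the diagram, and it can hide cancellations.

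**Example 1.** Let all variables be binary, with positive edges $X\to A\to M$ and $X\to B\to M$, a bidirected edge $A\leftrightarrow B$, and unsigned edges $M\to Y$ and $M\to Y'$. Since $M_{x_0}\le M_{x_1}$,

$$P(Y_{x_0}=y,\,Y'_{x_1}=y')=\sum_{m\le m'}\pi_{mm'}P(y\mid m)P(y'\mid m'),$$

where $\pi_{11}=P(m_1\mid x_0)$, $\pi_{00}=P(m_0\mid x_1)$, and $\pi_{01}=1-\pi_{00}-\pi_{11}$. M-ID nevertheless fails, because one summand contains the inconsistent factor $P(A_{x_0}=1,B_{x_1}=0)$.

A complete method must account for all such cancellations. Linear algebra over response functions can do so, but the dimension can be doubly exponential. We show that it can be done efficiently when a short query is asked of a large diagram. Our contributions are as follows.

(i) We characterize identifiability by additivity and the absence of two kinds of conflict (Props. 2 and 4). We then reduce conflicts, which can involve long confounding paths, to conditions on boundedly many variables (Lem. 5).

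(ii) We show that these conditions have witnesses of bounded cutwidth (Lems. 6 and 7).

(iii) We obtain a sound and complete polynomial-time algorithm, M-DECIDE (Thm. 1), and show that the bound on query size is needed (Thm. 2).

Sec. 4 treats familiar queries. All proofs are in Appendix B.

**Preliminaries.** Let $G$ be an acyclic causal diagram on $n$ variables $\mathbf V$, with a fixed topological order. Each $V$ has a known range $\{0,\dots,d_V-1\}$, where $2\le d_V\le d$. Directed edges are positive, negative, or unsigned. For configurations $p,p'$ of the parents of $V$, write $p\preceq p'$ if $p_T\le p'_T$ on positive edges $T\to V$, $p_T\ge p'_T$ on negative edges, and $p_T=p'_T$ on unsigned edges. The set $R_V$ of *mechanisms* consists of the order-preserving maps from configurations to values of $V$. A *profile* is an element $r\in R=\prod_V R_V$.

A *model* is a structural causal model with independent exogenous variables $\mathbf U$, mechanisms $r_V=f_V(\cdot,\mathbf U)\in R_V$, and $P(\mathbf V)>0$. Two variables share an exogenous parent only if a bidirected edge joins them. The words *adjacent*, *connected*, and *component* always refer to bidirected edges. Thus disjoint nonadjacent sets have independent mechanisms. A *sink* of a set is a member with no child in that set.

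A *design* is a family $\mathbb Z$ of subsets of $\mathbf V$ containing $\emptyset$. The data are $P_{\mathbf z}(\mathbf V)$ for all $\mathbf Z\in\mathbb Z$ and all values $\mathbf z$. A union-closed design may be given by a list of generators. Examples are observations alone, observations with one experiment, all experiments within a manipulable set, and all experiments.

A query is built from counterfactual *terms* $\mathbf Y_*$, possibly nested. Its *size* $k$ counts all occurrences of variables, including those in subscripts, and $K$ is the set of variables that occur. The target is

$$\theta=\mathbb E[F]/\mathbb E[H],\qquad F=g(\mathbf Y_*),\quad H=h(\mathbf Y_*),$$

for rational tables $g$ and $h\ge0$. We view $F$ and $H$ as functions on $R$, with $H\not\equiv0$. The target is *identifiable* if all models with the same data and $\mathbb E[H]>0$ agree on it.

Expand each term using the structural equations. This gives an expression $r_Y(\dots)$ whose arguments are constants or similar expressions for the parents. The distinct subexpressions headed by $r_V$ are the *copies* of $V$. Each variable has at most $k$ copies, and only variables in $K$ are ever replaced by constants.

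**Definition 1 (Narrow query).** A query is *narrow* if every variable outside $K$ has at most two copies, or at most three if it is binary.

**Related Works.** The closest result is the soundness theorem of Maiti, Plecko, and Bareinboim (2025), which assumes that the variables causing inconsistencies are binary. Their non-identifiability theorem concerns single factors, and we do not use it. For one treatment and one outcome, Hashimoto, Kawakami, and Tian (2026) study ordinal monotonicity assumptions. Koch and Imai (2026) show, for an unconfounded treatment, that an expectation is identifiable exactly when its integrand is additive on the permitted support. Prop. 2 extends that principle to confounded diagrams with monotone mechanisms. General methods based on response functions (Zhang, Tian, and Bareinboim 2022) give no polynomial running time.

Several ideas in our proofs come from elsewhere. The perturbation in Prop. 2 adapts the approach of Evans (2018). Lem. 1 is the classical description of valuations on a distributive lattice, and the hull in Lem. 3 is a version of the hedge hull (Akbari, Etesami, and Kiyavash 2022). Lem. 6 uses uniform random thresholds, as do Kempe, Kleinberg, and Tardos (2003). Lem. 7 traces disagreements as do Karchmer and Wigderson (1990). The final search follows the pebbling method of Fortune, Hopcroft, and Wyllie (1980).

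## 2 Characterizing Identifiability under Monotonicity

### 2.1 Additive Functions

Put $x_{V,p,c}=\mathbb 1\{r_V(p)\ge c\}$ for $1\le c<d_V$. A function $\varphi$ on $R_V$ is *additive* if it equals a constant plus $\sum_{p,c}\varphi_{p,c}\,x_{V,p,c}$. Write $f+1_p$ for $f$ raised by one at $p$.

**Lemma 1.** *(a) For every $p,c$ there is an $f\in R_V$ with $f(p)=c-1$ and $f+1_p\in R_V$. For any such $f$ and any additive $\varphi$, we have $\varphi_{p,c}=\varphi(f+1_p)-\varphi(f)$.*

*(b) A function $\varphi$ is additive if and only if*

$$\varphi(f+1_p+1_{p'})-\varphi(f+1_p)-\varphi(f+1_{p'})+\varphi(f)=0\tag{1}$$

*whenever $p\ne p'$ and all four maps belong to $R_V$.*

A function on $R$ is *additive* if it is additive in each mechanism when the others are fixed. It then has a unique expansion in monomials $\prod_{V\in D}x_{V,p^V,c_V}$. Such a monomial has *support* $D$ and *reads* $V$ at $p^V$. The monomials *of* a function are those with nonzero coefficient.

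For an assignment $w$ to $S\cup\mathrm{Pa}(S)$, let

$$\chi_{S,w}=\prod_{V\in S}\mathbb 1\{r_V(w_{\mathrm{Pa}(V)})=w_V\},\qquad Q[S](w)=\mathbb E[\chi_{S,w}].$$

Let $\mathcal I$ consist of the components of $\mathbf V\setminus\mathbf Z$ for $\mathbf Z\in\mathbb Z$, and all sets obtained from them by repeatedly deleting a sink and passing to a component. Let $\mathcal S$ be the span of the products $\prod_i\chi_{S_i,w_i}$ over pairwise disjoint nonadjacent $S_i\in\mathcal I$, including the empty product.

Conditional queries may have a common factor. Call a variable *relevant* if $F$ or $H$ depends on its mechanism. A set $N\subseteq\mathbf V$ is *separating* if no relevant variable in $N$ is adjacent to a relevant variable outside $N$, and

$$F=F'(r_N)\,C(r_{-N}),\qquad H=H'(r_N)\,C(r_{-N})\tag{2}$$

for some functions $F',H',C$. The whole set $\mathbf V$ is separating.

**Proposition 2.** *For any query and any design, let $N$ be an inclusion-minimal separating set. Then $\theta$ is identifiable if and only if $F',H'\in\mathcal S$. In particular, $\mathbb E[F]$ is identifiable if and only if $F\in\mathcal S$.*

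### 2.2 Conflicts

From now on the design is union-closed.

**Lemma 3.** *Every connected set $S$ has a least superset $\mathrm{hull}(S)$ in $\mathcal I$. It is computable in polynomial time, and all its sinks lie in $S$.*

Let $F^{T\ne t}$ be the restriction of $F$ to profiles in which $r_T$ never takes the value $t$. Interventions may still set $T=t$. If $F$ is additive, so is its restriction. We expand the restriction using the $x_{T,p,c}$ with $c$ ranging over the remaining values except the least.

**Definition 2 (Conflicts).** An additive function $F$ has

1. a **common-parent conflict** if one of its monomials reads two variables, in the same component of its support, at configurations that disagree on a common parent;
2. a **parent-child conflict** if, for some edge $T\to B$ and value $t$, a monomial of $F^{T\ne t}$ reads $B$ with $T=t$, and its support has a component $S$ with $T,B\in\mathrm{hull}(S)$.

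The names follow the inconsistencies checked by M-ID. The conditions here apply to the whole query, after cancellation.

**Proposition 4.** *A function belongs to $\mathcal S$ if and only if it is additive and has no conflict.*

There can be exponentially many supports, but few of them matter. Given $K^+\supseteq K$ and $A\subseteq K^+$, let $\overline A$ consist of $A$ and all variables with a directed path to $A$ that meets $K^+$ only at its last vertex.

**Lemma 5 (Saturation).** *Let $F$ be an additive query function, or its restriction at a variable $T\in K^+$. Every monomial of $F$ divides a monomial of $F$ whose support $D$ satisfies $D=\overline{D\cap K^+}$.*

## 3 M-DECIDE: Complete Identification in Polynomial Time

A *probe* asks whether an additive query function, or a restriction of it, has a monomial whose support contains a given set $A$ with $|A|\le k+3$. For at most two members of $A$, it may also prescribe the value of one parent at which that member is read.

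---

**Algorithm 1: M-DECIDE**

**Input:** A signed diagram, a union-closed design, and a query $(F,H)$ with $H$ additive.

1. If $F$ is not additive, **return** FAIL.
2. Compute the least separating set $N$.
3. For each $F_0\in\{F,H\}$, each $T$ with children $B,B'\in N$ (possibly equal), and all values $t,t'$ of $T$, put $K^+=K\cup\{T,B,B'\}$. For each $A$ with $\{B,B'\}\subseteq A\subseteq K^+$ and each component $S$ of $\overline A$ contained in $N$:
   - If $B\ne B'$, $t\ne t'$, and $B,B'\in S$, probe $F_0$ on $A$, reading $B$ with $T=t$ and $B'$ with $T=t'$.
   - If $B=B'$ and $T,B\in\mathrm{hull}(S)$, probe $F_0^{T\ne t}$ on $A$, reading $B$ with $T=t$. If $T\notin N$, probe $F_0$ instead.
4. **Return** FAIL if some probe succeeds, and IDENTIFIABLE otherwise.

---

**Theorem 1.** *Fix $k$. Given any signed diagram with finite ranges and any union-closed design, identifiability of each of the following targets of size at most $k$ is decidable in deterministic polynomial time:*

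*(a) the joint distribution $P(\mathbf Y_*)$ of any unnested terms;*

*(b) $\mathbb E[F]$, for any narrow query;*

*(c) $\mathbb E[F]/\mathbb E[H]$, where $H$ is additive and either the query is narrow or $F$ is known to be additive.*

*The running time is $(nd)^{2^{O(k)}}$ times a polynomial in the input length.*

No bound is placed on degrees, treewidth, component sizes, or the number of signed edges. Part (a) needs no narrowness. By Prop. 2, the condition on $H$ says only that $\mathbb E[H]$ would be identifiable if all bidirected edges were removed.

The time bound concerns the decision. After a positive answer, the procedure in Appendix B.4 produces an identification formula, which may be long.

### 3.1 Thin Witnesses

A *cut* divides an initial segment of the topological order from the rest. A collection of profiles is *$w$-thin* if its mechanisms together use at most $w$ directed edges across every cut.

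A *literal* on $T\to V$ is $\mathbb 1\{T\ge a\}$ for a positive or unsigned edge, and $\mathbb 1\{T\le a\}$ for a negative edge, where $a$ is an integer. A *gate* at $V$ is a monotone Boolean function $\gamma$ of literals on edges into $V$. Given two consecutive values of $V$, let $\langle\gamma\rangle\in R_V$ take the higher value $c$ where $\gamma=1$, and the lower value elsewhere. For additive $\varphi$,

$$\varphi(\langle\gamma\rangle)=\varphi(\langle0\rangle)+\sum_p\varphi_{p,c}\,\gamma(p).\tag{3}$$

Conjunctions with at most one literal per edge span all real functions of $p$. Hence the evaluations (3), over all $c$ and $\gamma$, determine $\varphi$.

**Definition 3 (Test).** A *test with $\ell$ runs* consists of $\ell$ profiles built from a common list of free gates. The mechanisms on an initial segment, possibly empty, are fixed. Each later mechanism is a constant, or $\langle\gamma\rangle$, or $\langle\gamma\wedge\lambda\rangle$ for a fixed literal $\lambda$. The last form occurs at no more than two variables. The *value* $\Psi$ of the test is a function of the query's terms in these profiles, and is required to be affine in the truth table of each gate.

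**Lemma 6 (Thinning).** *If $\Psi$ is nonzero for some gates, then it is nonzero for gates that are zero or conjunctions and have at most $4k\ell$ literals across every cut.*

**Lemma 7 (Routing).** *Consider a narrow query, an initial segment $U$, and a set $O$ with $K\cap U\subseteq O\subseteq U$. Any mechanisms on $U$ can be replaced by $k^2|O|$-thin mechanisms that preserve the values of all copies of variables in $O$. If the last variable of $U$ belongs to $O$, this can be done simultaneously for several mechanisms of that variable.*

**Proposition 8.** *The following tasks can be done within the time bound of Thm. 1:*

*(a) deciding whether a narrow query function is additive;*

*(b) answering a probe;*

*(c) finding the least separating set of additive query functions $F,H$.*

The bound on query size cannot be removed unless P = NP.

**Theorem 2.** *With intervention sets of unbounded size, deciding identifiability of the joint distribution of two unnested terms is coNP-hard. This holds with binary variables and all experiments available.*

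## 4 Applications

**Probabilities of causation and post-treatment conditioning.** Every query in two worlds is narrow. An event in one world is additive, because it evaluates each mechanism at most once. Thm. 1 therefore decides $P(Y_x=y\mid\mathbf e)$ in every signed diagram, for evidence on a fixed number of variables. This includes the probabilities of necessity and sufficiency.

**Local effects.** LATE uses $X_{z_0},X_{z_1},Y_{x_0},Y_{x_1}$. The local natural direct effect replaces the last two terms by $Y_{x_0,M_x}$ and $Y_{x_1,M_x}$, with $x\in\{x_0,x_1\}$. In both cases, a variable outside $K$ has at most two copies unless it lies on a directed path from $Z$ to $X$, where it has at most three. The queries are thus narrow if the interior variables of these paths, if any, are binary. If $X$ is binary and the signs imply $X_{z_0}\le X_{z_1}$, the complier indicator $X_{z_1}-X_{z_0}$ is additive. Thm. 1 then decides both effects, whatever the rest of the diagram.

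## 5 Conclusions

For counterfactual distributions of fixed size, identification under monotonicity has a complete polynomial-time test. Prop. 2 also characterizes the cases outside Thm. 1, but we claim no polynomial bound for them. These are designs not closed under union, individual events beyond the narrow or additive classes, and non-additive conditioning events. We have not optimized the exponent.

## A Background and Previous Results

We use the c-component factorization of Tian and Pearl (2002), applied to the submodel in which $\mathbf V\setminus D$ is fixed. The kernel $Q[D]$ is the product of $Q[S]$ over the components $S$ of $D$. If $Q[D]$ is positive, each factor can be recovered from it: $Q[S]$ is the product, over $V\in S$, of the conditional probabilities under $Q[D]$ of $V$ given its predecessors in $D$.

Here positivity follows from $Q[D](\mathbf v)\ge P(\mathbf v)>0$. Also, $P_{\mathbf z}$ is $Q[\mathbf V\setminus\mathbf Z]$, and summing $Q[S]$ over a sink $V$ gives $Q[S\setminus\{V\}]$. Consequently, the data and the family $(Q[S])_{S\in\mathcal I}$ determine each other.

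## B Proofs

### B.1 Proof of Lem. 1

Let $f_0$ equal $c$ strictly above $p$, $c-1$ at $p$, and zero elsewhere. This gives existence in (a). The coefficient formula and the necessity of (1) are immediate.

Assume (1). Every $f$ as in (a) satisfies $f\ge f_0$. If $f\ne f_0$, lower $f$ by one at a minimal $p'$ with $f(p')>f_0(p')$. Then $p'\ne p$. The new map is order-preserving, since $f=f_0$ strictly below $p'$. It is still at least $f_0$, so it can be raised at $p$. By (1), the increment of $\varphi$ at $p$ is unchanged.

Repeating this step shows that the increment depends only on $(p,c)$. Any mechanism can be lowered to zero by unit steps at minimal points where it is nonzero. Summing the increments gives an additive representation. ∎

### B.2 Proof of Prop. 2

**A basis.** Let $\mathcal A_D$ be the space of functions of $r_D$, and let $\mathcal A_D^-=\sum_{V\in D}\mathcal A_{D\setminus\{V\}}$. Then

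$$\mathcal A_D/\mathcal A_D^-\cong\bigotimes_{V\in D}(\mathcal A_{\{V\}}/\mathbb R).\tag{4}$$

Call $w$ *reduced* for $S$ if it is nonzero at every sink of $S$. We claim that the reduced $\chi_{S,w}$ are linearly independent modulo $\mathcal A_S^-$.

Fix a reduced $w$. For $V\in S$, choose $w'_V\ne w_V$, taking $w'_V=0$ at sinks. Consider the two mechanisms that take the values $w_V$ and $w'_V$ at $w_{\mathrm{Pa}(V)}$, are maximal strictly above it, and are zero elsewhere. Take the difference between these two evaluations at every $V\in S$. The resulting functional annihilates $\mathcal A_S^-$ and equals one on $\chi_{S,w}$. It is nonzero on $\chi_{S,u}$ only if $u=w$ on all parents of members of $S$ and $u_V\in\{w_V,0\}$ at sinks. For reduced $u$, this forces $u=w$ and proves the claim.

For each connected $S$, choose functions $b_\alpha$, labelled $S_\alpha=S$, that form a basis of $\mathcal A_S/\mathcal A_S^-$. When $S\in\mathcal I$, include the reduced $\chi_{S,w}$ and call them *visible*. By (4), products of the $b_\alpha$ over disjoint nonadjacent sets form a basis of all functions on $R$.

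The products of visible functions span $\mathcal S$. Indeed, if $w_V=0$ at a sink, then $\chi_{S,w}$ is $\chi_{S\setminus\{V\},w}$ minus the terms with nonzero values at $V$. The components of $S\setminus\{V\}$ belong to $\mathcal I$, so induction applies.

Put $z_\alpha=\mathbb E[b_\alpha]$. Expanding $F$ in the product basis and replacing each $b_\alpha$ by $z_\alpha$ gives a polynomial $\hat F$. By independence, $\mathbb E[F]=\hat F(z)$. Thus $F\in\mathcal S$ exactly when $\hat F$ uses only visible coordinates. By Appendix A, these coordinates and the data determine each other.

**The attainable vectors $z$ contain an open set.** Let $\nu_\alpha$ be the signed measure on mechanisms in $S_\alpha$ that annihilates $\mathcal A^-_{S_\alpha}$ and is dual to $b_\alpha$. By (4), it is a finite sum of products $\bigotimes_{V\in S_\alpha}\nu_{j,V}$ of measures of total mass zero. Use distinct indices $j$ for distinct $\alpha$, and write $S_j=S_\alpha$.

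For each $j$, choose a rooted bidirected spanning tree of $S_j$. Give each tree edge $e$ an independent uniform exogenous sign $\sigma_{j,e}$. Conditional on the signs, draw the mechanisms independently, with laws

$$\mu_V+\sum_{j:\,V\in S_j}a_{j,V}\,\nu_{j,V}\prod_{e\ni V}\sigma_{j,e}.$$

Here $\mu_V$ is uniform on $R_V$. The coefficient $a_{j,V}$ is $\tau_\alpha\varepsilon^{1-|S_j|}$ at the root and $\varepsilon$ elsewhere. Choose $\varepsilon$ small, and then $\tau$ near zero. These laws are strictly positive and define a model.

Expand their product and average over the signs. A term survives only if, for each $j$, either all or none of $S_j$ selects $j$. The law of $r$ is therefore polynomial in $\tau$ and equals

$$\mu+\sum_\alpha\tau_\alpha\,\nu_\alpha\otimes\mu_{-S_\alpha}+O(|\tau|^2).$$

At zero, $\partial z_\beta/\partial\tau_\alpha$ vanishes unless $S_\alpha\subseteq S_\beta$, and equals $\mathbb 1\{\alpha=\beta\}$ when the sets coincide. The Jacobian is invertible, so the inverse function theorem gives the open set.

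**Identification.** By (2) and independence, $\theta=\mathbb E[F']/\mathbb E[H']$. This proves sufficiency.

For necessity, we first show that $\hat F'$ and $\hat H'$ are coprime. Let $e$ be a single variable or a bidirected edge. Each polynomial has degree at most one in the coordinates whose sets meet $e$. Degrees add under multiplication. Thus, in a factorization of either nonzero polynomial, each factor again has monomials over disjoint nonadjacent sets. Moreover, the sets used by different factors are disjoint and nonadjacent.

A nonconstant common factor would therefore lift to a common factor $C_0$ of $F'$ and $H'$, on variables disjoint from and nonadjacent to those of the cofactors. Removing these variables from $N$ would give a smaller separating set, a contradiction.

If $\theta$ is identifiable, then $\hat F'/\hat H'$ does not vary with the invisible coordinates on an open box. As a rational function, it is therefore free of them. By coprimality, so are $\hat F'$ and $\hat H'$. Finally, $H=1$ forces $C$ to be constant, which gives the last assertion. ∎

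### B.3 Proof of Lem. 3

Let $\mathbf Z^*\in\mathbb Z$ be the union of the generators disjoint from $S$. Start with the component of $\mathbf V\setminus\mathbf Z^*$ containing $S$. While there is a sink outside $S$, delete it and pass to the component containing $S$. The result $S^*$ belongs to $\mathcal I$ and has all its sinks in $S$.

Suppose $S'\supseteq S$ is derived from $\mathbf Z\in\mathbb Z$. Then $\mathbf Z\subseteq\mathbf Z^*$, so the initial component in that derivation contains $S^*$. Every deleted sink lies outside $S$, whereas each member of $S^*\setminus S$ has a child in $S^*$. The connected set $S^*$ therefore survives every step, and $S^*\subseteq S'$. ∎

### B.4 Proof of Prop. 4

Additive functions without conflicts form a linear space, since each monomial of a sum occurs in some summand.

Consider a generator $\prod_i\chi_{S_i,w_i}$ of $\mathcal S$. It is additive. Its monomials, and those of its restrictions, read members of $S_i$ according to $w_i$. Each component $S$ of their supports lies in some $S_i$, and so does $\mathrm{hull}(S)$. There is thus no common-parent conflict. A parent-child conflict would give $T,B\in S_i$ and $(w_i)_T=t$, in which case the restriction is zero. This proves necessity.

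Conversely, let $F$ be additive, nonconstant, and without conflicts. Take a monomial $m$ whose support $D$ has maximum size.

Suppose a component $S$ of $D$ is not in $\mathcal I$. Its hull is connected and strictly larger, so it contains a variable outside $D$. Following children within the hull leads to $S$. This gives an edge $T\to B$ in the hull with $T\notin D$ and $B\in D$. Let $m$ read $B$ with $T=t$. By maximality, $m$ keeps its coefficient in $F^{T\ne t}$, which is a conflict. Hence all components of $D$ belong to $\mathcal I$.

Collect the monomials with support $D$ and the same configurations $p^V$ as $m$. Their sum defines a tensor whose $V$-slot is the space of functions of $r_V(p^V)$ modulo constants.

Suppose $T\in D$ has children in its own component. They are all read with the same value $t$ of $T$. Restricting the $T$-slot to values other than $t$ must annihilate the tensor, or there would be a parent-child conflict with support $D$. Modulo constants, the kernel of this restriction is spanned by $\mathbb 1\{r_T(p^T)=t\}$.

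The tensor is therefore a combination of products $\prod_{V\in D}\mathbb 1\{r_V(p^V)=v_V\}$ whose values and configurations agree within each component. These are generators of $\mathcal S$. Subtracting the combination removes the collected monomials and changes only monomials of smaller support. Repetition ends with a constant. Taking expectations of the resulting decomposition gives a formula in the identified kernels $Q[S]$. ∎

### B.5 Proof of Lem. 5

Among the monomials of $F$ divisible by the given one, choose $m$ maximal under divisibility. Let $D$ be its support. Fixing mechanisms outside $D$ does not change the coefficient of $m$.

Suppose $W\notin K^+\cup D$ is a parent of $B\in D$. Fix $r_W$ to a constant different from $p^B_W$. Since $W$ is never intervened on, no copy of $B$ now evaluates $r_B(p^B)$. By Lem. 1(a), the coefficient of $m$ is zero, a contradiction. Hence $D\supseteq\overline{D\cap K^+}$.

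For the reverse inclusion, fix the mechanisms in $K^+\setminus D$ to constants. The terms then depend only on mechanisms in $\overline{D\cap K^+}$. Since $m$ survives, its support lies in this set. ∎

### B.6 Proof of Lem. 6

Zero and the conjunctions affinely span all truth tables. Hence some choice of these gates has value $\Psi_0\ne0$. Take such a choice with the fewest literals in total.

Replace each nonempty conjunction by a monotone function $\gamma$ of the same literals. Written as a multilinear polynomial, $\gamma$ is an affine combination of zero and subconjunctions. Let $\beta(\gamma)$ be the coefficient of the full conjunction. Affinity in each gate and minimality give

$$\Psi=\Psi_0\prod_\gamma\beta(\gamma).\tag{5}$$

For a gate with $j$ literals, use the function "at least $i$ literals are true". Choose $i$ uniformly from $\{1,\dots,j\}$, independently for each gate. Its top coefficient is

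$$\sum_{a=i}^j(-1)^{j-a}\binom ja=(-1)^{j-i}\binom{j-1}{i-1}\ne0.$$

Thus (5) is nonzero for every choice of thresholds. If any one literal is replaced by the constant 1, its gate has top coefficient zero, and (5) vanishes. Each such replacement must therefore change some term in some run.

Fix a cut, and let $E$ be the set of literals of the free gates that cross it. For a copy $\alpha$ in a given run, define

$$u(\alpha)=\sum_{e\in E}\Pr(\alpha\text{ changes when }e\text{ is replaced by }1).$$

This is zero before the cut, on the fixed initial segment, and at constant mechanisms.

Consider a gate after the cut, evaluated at the arguments of $\alpha$. Condition on the thresholds at earlier variables. If $a$ of its $j$ inputs change, its output changes with probability at most $a/j$. An input in $E$ changes only under its own replacement. Any other input changes only if the corresponding argument changes. Summed over $e$, the gate's probability of changing is thus at most the maximum of 1 and the values of $u$ on the arguments.

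Conjoining a fixed literal adds at most one further value of $u$. This happens at no more than two variables, so induction gives $u\le4$ everywhere. Every replacement changes one of at most $k\ell$ term values with probability one. Hence $|E|\le4k\ell$. ∎

### B.7 Proof of Lem. 7

Write $p^\alpha$ for the configuration at which a copy $\alpha$ evaluates its mechanism. A *token* at $V$ is an ordered pair $(\alpha,\beta)$ of its copies with $p^\alpha\not\preceq p^\beta$ under the original mechanisms. Initially place all such tokens on the variables in $O$.

Process $U$ in reverse order. For each token at $V$, choose a parent $T$ at which the comparison fails, and keep the edge $T\to V$. If $T\notin O$, the two arguments are copies of $T$ with different values. Place on $T$ the token consisting of the higher copy followed by the lower one. Each initial token traces one directed path, so at most $k^2|O|$ kept edges cross any cut.

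Now define new mechanisms in forward order. We maintain that copies in $O$ keep their values, and that each token outside $O$ has values $(1,0)$. At $V$, let $\preceq'$ compare only the kept parents, and let $q^\alpha$ be the new configurations. The invariant gives $q^\alpha\not\preceq' q^\beta$ for each token placed at $V$.

If $V\in O$, let $v_\alpha$ be the old value of $\alpha$, and put

$$r'_V(p)=\max\{v_\alpha:q^\alpha\preceq'p\},\qquad\max\emptyset=0.\tag{6}$$

This belongs to $R_V$. Any pair with $v_\alpha>v_\beta$ is a token, so $r'_V(q^\beta)=v_\beta$.

If $V\notin O$, use (6) with $\alpha$ ranging over first entries of its tokens, and with $v_\alpha=1$. By narrowness, its tokens all share their first entry or all share their second entry. Thus every first entry forms a token with every second entry, and all second entries receive zero.

If the last variable belongs to $O$, its mechanism affects none of the tokens. Formula (6) then applies separately to each of its mechanisms. ∎

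### B.8 Proof of Prop. 8

**Searching thin profiles.** Fix $w$ and $\ell$, and sweep through the topological order. A state records at most $w$ crossing edges, the values of all copies of their tails in all $\ell$ runs, and the terms already computed. A transition at $V$ chooses its mechanisms on the recorded incoming edges, evaluates its copies, and chooses its outgoing edges.

We need only mechanisms described by a conjunction and two values, or by (6), together with the fixed operations specified below. Each has a description with a bounded number of entries. Paths through the state graph represent exactly the $w$-thin choices of these mechanisms, and the final state determines all terms. For $w,\ell\le2^{O(k)}$, the graph has size $(nd)^{2^{O(k)}}$. We can therefore find a witness by reachability, or minimize a sum of local costs by shortest paths.

**(a)** For $f,f'\in R_V$, with all other mechanisms fixed, put

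$$\Psi=F(f\vee f')-F(f)-F(f')+F(f\wedge f'),$$

where maxima and minima are pointwise. This vanishes if $F$ is additive.

Otherwise, let $V$ be the last variable at which additivity fails. Lem. 1 gives a choice with $\Psi\ne0$. Since $\Psi$ is additive in all later mechanisms, (3) lets us take these of the form $\langle\gamma\rangle$. Lem. 6 reduces their literals to at most $16k$ per cut.

Apply Lem. 7 to the segment $U$ ending at $V$. Let $O$ consist of $V$, $K\cap U$, and the tails of literals leaving $U$. Preserving the copies of $V$ under $f$ and $f'$ also preserves their maxima and minima. The resulting witness is $O(k^3)$-thin. It suffices to run the search for each $V$.

**(b)** At every variable choose two consecutive values in its possibly restricted range, and a gate $\gamma$. Apply the following functional to its mechanism.

- Outside $A$, evaluate at $\langle\gamma\rangle$.
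- In $A$ without a prescription, subtract evaluation at $\langle0\rangle$ from evaluation at $\langle\gamma\rangle$.
- With a prescription $T=t$, subtract evaluation at $\langle\gamma\wedge\lambda'\rangle$ from evaluation at $\langle\gamma\wedge\lambda\rangle$. Here the literals satisfy $\lambda-\lambda'=\mathbb 1\{T=t\}$.

A variable with only one remaining value is held constant. If it belongs to $A$, the answer is no.

By (3), the first family spans all functionals on additive functions. The second spans the coefficient functionals of all $x_{V,p,c}$, and the third spans those with $p_T=t$. The requested monomial therefore exists exactly when some product of these functionals is nonzero on the function probed. Each product is a test with at most $2^{k+3}$ runs. Lem. 6 and the search apply, allowing two extra edges for the fixed literals.

**(c)** Probes on singletons find the relevant variables. Add an isolated binary variable $\Xi$, and put $\Phi=\Xi F+(1-\Xi)H$. This is an additive query function of size $k+1$. Write $L=N\cup\{\Xi\}$. Equation (2) says that $\Phi$ has rank one across $L$ and its complement. Equivalently,

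$$\Delta(r,s)=\Phi(r)\Phi(s)-\Phi(r_L,s_{-L})\,\Phi(s_L,r_{-L})$$

vanishes identically.

Start with $N=\emptyset$. We enlarge $N$ while keeping it inside every separating set. First add any relevant variable adjacent to a relevant member of $N$, for as long as one exists.

Next test $\Delta$. It is additive in each $r_V$ and each $s_V$. If it is nonzero, (3) and Lem. 6, with two gates per variable and four runs, give a $16(k+1)$-thin witness. Among the witnesses in this search, minimize the size of

$$J=\{V\notin L:r_V\ne s_V\}.$$

This set is nonempty, since $J=\emptyset$ implies $\Delta=0$.

Let $N_1\supseteq N$ be separating, with common factor $C_1$. Then $\Delta=C_1(r)C_1(s)\Delta_1$, where $\Delta_1$ depends only on mechanisms in $N_1\cup\{\Xi\}$. Replacing $r$ by $s$ outside this set keeps $\Delta$ nonzero and uses no new edge. Minimality gives $J\subseteq N_1$.

We may therefore add $J$ to $N$ and repeat. After at most $n$ enlargements, $N$ is separating and is contained in every separating set. ∎

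### B.9 Proof of Thm. 1

We begin with (c), of which (b) is the case $H=1$. Step 1 uses Prop. 8(a), or is skipped if $F$ is known to be additive.

In any factorization (2), $C$ is a nonzero multiple of a function obtained from $H$ by fixing mechanisms. It is therefore additive. If $F$ is not additive, neither is $F'$, so Step 1 is correct by Prop. 2. Otherwise $F'$ and $H'$ are additive. By Props. 2 and 4, it remains to show that Step 3 detects exactly their conflicts. We treat $F'$, as the argument for $H'$ is the same.

The monomials of $F$ are precisely the products of a monomial of $F'$ and a monomial of $C$. Each component of such a support lies inside $N$ or outside it. The same holds after restriction at $T\in N$. Restriction at $T\notin N$ does not affect $F'$, which is why Step 3 omits it.

Suppose $F'$ has a conflict. Multiply its witnessing monomial by a monomial of $C$ and apply Lem. 5, obtaining a support $D$. Put $A=D\cap K^+$. Then $\overline A=D$, and the prescribed readings are preserved. The component containing the original witnessing component lies in $N$. Hulls are monotone under inclusion, by their leastness. Thus Step 3 performs a successful probe.

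Conversely, suppose a probe succeeds. Lem. 5 extends its monomial to one whose support contains $\overline A$, and hence $S$. The part in $N$ is a monomial of $F'$, or of its restriction. It retains the prescribed readings and has a component containing $S$. It therefore witnesses a conflict.

Step 3 makes $O(2^kn^4d^2)$ probes. Lem. 3 and Prop. 8 give the time bound.

For (a), first test additivity of $\mathbb 1\{Y^i=y_i,\,Y^j=y_j\}$ for every pair of terms and values. These queries are narrow. If one is not additive, a marginal of $P(\mathbf Y_*)$ is not identifiable, and we return FAIL.

Otherwise, every cell indicator $\prod_i\mathbb 1\{Y^i=y_i\}$ is additive. To see this, fix all mechanisms except $r_V$. Each factor depends on $r_V$ at no more than one configuration. If the product violated (1), some factor would change at $p$ and another at $p'$. The product of those two factors would also violate (1), a contradiction.

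We may now apply (c), with $H=1$, to each of the at most $d^k$ cells. ∎

### B.10 Proof of Thm. 2

Given a CNF formula, create a binary root for every literal occurrence. For each Boolean variable $i$, create $M_i$, with positive edges from its occurrences. Create $Y$ and $Y'$, with unsigned edges from every $M_i$ and from a further root $T$.

Join all occurrences in consecutive clauses by bidirected edges. Similarly join $Y$ to the first clause and $Y'$ to the last. World 1 sets $T$ and all negative occurrences to 0. World 2 sets $T$ and all positive occurrences to 1. The query is the joint distribution of $Y$ in world 1 and $Y'$ in world 2.

The two copies of $M_i$ satisfy $M_i^1\le M_i^2$. Each cell indicator therefore equals

$$\sum_{m\le m'}\mathbb 1\{r_Y(m,0)=y\}\,\mathbb 1\{r_{Y'}(m',1)=y'\}\prod_iJ_i(m_i,m_i'),$$

where $J_i(1,1)=M_i^1$, $J_i(0,0)=1-M_i^2$, and $J_i(0,1)=M_i^2-M_i^1$. This function is additive. Among the roots, $M_i^1$ depends only on positive occurrences and $M_i^2$ only on negative ones. Hence no monomial contains complementary occurrences.

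With all experiments available, $\mathrm{hull}(S)=S$. No connected set contains a directed edge, so there is no parent-child conflict. A common-parent conflict exists exactly when some support connects $Y$ to $Y'$. Such a support selects mutually consistent literals from every clause, so the formula is satisfiable.

Conversely, let $a$ be a satisfying assignment. The summand $m=m'=a$ has a monomial containing $Y$, $Y'$, and all true occurrences. It cannot cancel, because every other summand reads $Y$ or $Y'$ at a different configuration. By Props. 2 and 4, the distribution is identifiable exactly when the formula is unsatisfiable. ∎
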